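# Full Replica Symmetry Breaking with Prescribed Overlaps in a Designed Nearest-Neighbor Ising Model on $\mathbb Z^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\zeta$ be any probability measure whose support lies in $(0,1)$. We construct a two-body, nearest-neighbor Ising model on $\mathbb Z^3$ whose replica overlaps converge to the Ruelle probability cascade with overlap distribution exactly $\zeta$. The limit is taken at a given positive temperature, along a sequence of cubes with free boundary conditions, and large finite windows see the same overlap. The couplings are bounded and have a translation-invariant ergodic law. They are correlated, and are designed for $\zeta$ and the temperature. Once they are frozen, the only disorder is an i.i.d. Gaussian field on a set of sites of positive density. Continuous replica symmetry breaking is therefore compatible with short-range interactions in three dimensions.

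## I. Introduction

The low-temperature states of a mean-field spin glass form a tree, described by the overlap distribution $P(q)$ [1]. With the Eggbox Ising model, Shen, Xu and Nussinov [2] reversed the usual problem: they choose $P(q)$ and then build a landscape with that structure. Their energy, however, couples all spins at once. We ask how much of this freedom survives when the interactions must be local. Even the existence of a single short-range, finite-dimensional system with a continuous Parisi hierarchy is described as unresolved in Ref. [3].

We absorb the inverse temperature into the Hamiltonian
$$H_\Lambda(\sigma)=-\sum_{\langle ij\rangle\subset\Lambda}J_{ij}\sigma_i\sigma_j-\sum_{i\in\Lambda}h_i\sigma_i-\varepsilon\sum_{i\in\mathcal A\cap\Lambda}g_i\sigma_i .\tag{1}$$
Here $\sigma_i=\pm1$, $\mathcal A\subset\mathbb Z^3$, and the $g_i$ are i.i.d. standard Gaussians, independent of everything else. The bracket $\langle\cdot\rangle_\Lambda$ averages over independent replicas with weight $e^{-H_\Lambda}$. Their overlaps in $W\subset\Lambda$ are $R_{\alpha\alpha'}(W)=|W|^{-1}\sum_{i\in W}\sigma_i^\alpha\sigma_i^{\alpha'}$.

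We use the following result [4–6]. For each probability measure $\zeta$ on $[0,1]$, there is exactly one law for the off-diagonal entries of an exchangeable positive semidefinite array, bounded by 1, that satisfies the Ghirlanda–Guerra identities
$$\nu\,\mathbb E\,F\psi(R_{1,\nu+1})=\mathbb EF\int\psi\,d\zeta+\sum_{\alpha=2}^{\nu}\mathbb E\,F\psi(R_{1\alpha}).\tag{2}$$
These are required for all $\nu\ge1$, all continuous $\psi$, and all continuous functions $F$ of the overlaps of the first $\nu$ replicas. This law, $\mathrm{RPC}(\zeta)$, is that of the Ruelle probability cascade. It is ultrametric, and $R_{12}$ has distribution $\zeta$.

**Theorem.** *Let $\zeta$ be a probability measure with $\operatorname{supp}\zeta\subset(0,1)$. There are $\varepsilon>0$ and a translation-invariant ergodic law for $(J,h,\mathcal A)$, with $J,h$ uniformly bounded and $\mathcal A$ of positive density, with the following property. For almost every $(J,h,\mathcal A)$ there are cubes $\Lambda_n\uparrow\mathbb Z^3$, not depending on $g$, such that:*

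*(a) Under $\mathbb E_g\langle\cdot\rangle_{\Lambda_n}$, the array $(R_{\alpha\alpha'}(\Lambda_n))_{\alpha\ne\alpha'}$ converges in law to $\mathrm{RPC}(\zeta)$.*

*(b) With $\operatorname{Av}_W$ the average over all cubes $W\subset\Lambda_n$ of side $N$,*
$$\lim_{N\to\infty}\limsup_{n\to\infty}\operatorname{Av}_W\,\mathbb E_g\big\langle|R_{12}(W)-R_{12}(\Lambda_n)|\big\rangle_{\Lambda_n}=0 .$$

The measure $\zeta$ may have any number of atoms, a density on an interval, or a singular continuous part. Part (b) shows that the overlap is a local property of the states, as the metastate description requires [7], and is not produced by a few domain walls.

The idea is as follows. A cube of side $L$ holds about $2^{L^{1.501}}$ competing valleys. When cubes are assembled into a larger one, random parity checks discard most combinations of their valleys. The exponent exceeds $3/2$, so Imry–Ma fluctuations [8] do not upset the count. It is below $2$, so the checks can be wired through thin corridors. A growing number of "species" of valleys, each freezing at its own Parisi parameter, then builds up $\zeta$.

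We first describe the model and follow its valleys from one scale to the next. We then estimate the density of states, determine the overlaps, and compare with other models.

## II. Model Description

### A. Scales and species

Let $q_-\le q_+$ be the extreme points of $\operatorname{supp}\zeta$. If they coincide, take $J=h=0$, $\mathcal A=\mathbb Z^3$ and $\mathbb E\tanh^2(\varepsilon g)=q_-$. Otherwise set
$$\bar q(u)=q_-+u(q_+-q_-),\qquad m(u)=\zeta([0,\bar q(u)]),$$
so that $m(u)>0$ for $u>0$. Fix $f_0>q_-$ and $f_1>q_+-q_-$ with $f_0+f_1<1$. Then choose, in order, $\varepsilon$ small, a coupling $\kappa$ large, and a length $L_0$ large.

Lengths are measured in cells of $Q^3$ sites, where $Q$ is an absolute constant. At level $\ell$ we abbreviate $L=L_{\ell-1}$ and put
$$\rho=L^{0.01},\quad B=\rho^3,\quad L_\ell=\rho(L+L^{0.9}),\quad s_\ell=L_\ell^{1.501},\quad D_\ell=L_\ell^{0.04}.$$
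Integer roundings affect no estimate and are omitted.

A *block* of level $\ell\ge1$ is a cube of side $L_\ell$. It contains a $\rho\times\rho\times\rho$ array of *children* of side $L$, each followed in every direction by a gap of width $L^{0.9}$. A *leaf* is a cube without children and carries one species. Blocks of level 0 are leaves.

Levels $K_{n-1}<\ell\le K_n$ form *stage* $n$, where $K_0=-1$ and the $K_n$ grow very fast. Blocks of stage $n$ carry $k=2^n-1$ species. Species $a$ has an exponent $m_a$ and leaf parameters $(N_a,\tau_a,t_a,t'_a)$. The list of these is the *design* of the block.

Within a stage, all children have the design of their parent. At level $K_n+1$ the number of species goes from $k$ to $2k+1$. The children are then of three kinds, in proportions $k:k:1$:

1. blocks whose species $c$ is renamed $2c$;
2. blocks whose species $c$ is renamed $2c+1$;
3. leaves of level $K_n$, whose species is named $1$.

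For blocks we require
$$m\big(\tfrac a{k+1}\big)\le m_a\le m\big(\tfrac{a+1}{k+1}\big).\tag{3}$$
This condition passes from a block to its sub-blocks. In stage $n$ it gives $m(2^{-n})\le m_1\le\dots\le m_k\le1$. We put $m_0=0$ and $m_{k+1}=1$.

A quantity is *negligible* if it is at most $C\exp(-L^c)$, where $C,c>0$ may depend on $k$ and $m(2^{-n})$. We take $L_0$ and $K_{n-1}$ so large that three things hold throughout stage $n$: $k\le L^{0.001}$; the negligible errors below are smaller than $L_\ell^{-10}$; and $s_{\ell-1}m(2^{-n})^2$ exceeds a large constant depending on $\varepsilon$.

### B. Leaves and parity checks

A *ribbon* of width $D$ is a rectangular grid with $D$ rows, length at least $16D$ and at most polynomial in $D$, and ferromagnetic coupling $\kappa$. It carries one bit. We identify the bits $0,1$ with the signs $+,-$.

Each block or leaf of level $\ell$ has output ribbons of width $D_\ell$ that cross one face of its cube. Its *core* is the cube without these ribbons, except for the spins of their first columns. Freeze the last column of every output ribbon to a constant, and let $y=(y_1,\dots,y_k)$ list these constants by species. We write $Z(y)$ for the resulting partition function and $\mu^y$ for the law of the core spins.

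**Leaves.** A leaf of level $\ell$ has $N\in[s_\ell,2s_\ell]$ *data spins*. The data spins of all leaves form the set $\mathcal A$. Each is joined by one bond to a corner of the first column of its own output ribbon. Thus
$$Z(y)\propto\prod_{i=1}^N\big(1+\tau\,y^{(i)}\tanh\varepsilon g_i\big),\tag{4}$$
where $\tau$ is the hyperbolic tangent of that bond times the magnetization of the corner. For large $\kappa$, Peierls' argument makes this magnetization at least $1-\varepsilon/2$. A bounded bond therefore gives any $\tau\in[1-2\varepsilon,1-\varepsilon]$.

The outputs are spread evenly over the face. Behind each one lies a rectangular ferromagnetic prism with coupling $\kappa$, and the prisms fill a fraction $f_1$ of the leaf. Their sides are at least $D_\ell$, so all two-point functions within a prism exceed $1-\varepsilon$, again by Peierls' argument. Each prism hangs from its data spin by one bond $K$ with $\tanh^2K=t$. A further fraction $f_0$ of the sites are isolated spins in a field $h$ with $\tanh^2h=t'$. The parameters $t,t'\in[0,1-\varepsilon]$ change $Z$ only by a constant factor.

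**Blocks.** Let $x_a$ list the species-$a$ outputs of the $B_a$ children that carry species $a$, and put $r_a=B_as_{\ell-1}-s_\ell>0$. The block has independent random affine maps
$$\Phi_a(x)=A_ax_{\le a}+b_a\in\mathbb F_2^{r_a}\times\mathbb F_2^{3s_\ell},$$
with $b_a$ uniform. We say that $x$ *passes test $a$* if the first $r_a$ bits vanish. The remaining bits are the output $y_a$. We write $\Phi(x)=(0,y)$ when $x$ passes every test and has outputs $y$. Different blocks use independent maps. The symbol $\mathbb E$ averages over all maps and all $g_i$.

We need the values of $\Phi_a$ at distinct arguments to be pairwise independent, and we need a small circuit. We use intersecting codes [9], in a variant of the constructions of Ref. [10]. A binary linear code is *intersecting* if any two nonzero messages have codewords with a common 1. Such a code of dimension $d$ and length $5d$ exists by a union bound, because $4^d(3/4)^{5d}<1$.

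Tensor products of intersecting codes are intersecting. Indeed, nonzero columns of two codewords meet in some row, and that row is then nonzero in both. For a large fixed $d$, tensor powers thus encode $M$ bits with $O(M^{1.001})$ parity gates of bounded fan-in and fan-out. The same bound holds for the transposed map.

Let $E$ be such an encoder, pad with zeros, and take $A_a$ from $E^{\mathsf T}\operatorname{diag}(\theta)E$, with independent fair bits $\theta_j$. For nonzero $x,z$, the bit $z\cdot A_ax=\sum_j\theta_j(Ez)_j(Ex)_j$ is fair. So $A_ax$ is uniform for $x\neq0$, which gives pairwise independence. The circuits of a block have at most $L^{1.54}$ variables and parity checks in total.

### C. Realization on the cubic lattice

Let $T_\ell$ be a power of two in $[16D_\ell,32D_\ell)$. We draw the circuit on the grid of lines with spacing $T_\ell$, using coordinates $(X_1,X_2,X_3)$. We maintain the rule that outputs of level $\ell$ leave in direction 1, on lines of the next grid, with at most $L_\ell^{0.55}$ of them sharing a value of $X_2$.

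One horizontal gap is a slab with more than $L^{0.96}$ grid values of $X_1$ and of $X_2$, and more than $L^{0.85}$ of $X_3$. Give each variable its own line in direction 1 in this slab, with at most $L^{0.6}$ variables per value of $X_2$. Each child's output runs into the adjacent gap, and then along its own vertical line to its variable. This is possible because at most $\rho^2L^{0.55}=L^{0.57}$ such outputs share a value of $X_2$. The block's own outputs are spread evenly, which maintains the rule.

Give each check its own line in direction 2. Choose its $X_1$ greedily, so that two checks with equal $X_1$ never involve variables with equal $X_2$. At each step $O(L^{0.6})$ values are forbidden and at most $L^{0.69}$ are full, so a choice exists. Join each check to its variables by vertical segments. Every grid point is now used a bounded number of times.

Each variable line is a chain of equality constraints, and each check line is a chain of parity constraints. We obtain a network with a bit on every edge and a constraint at every vertex, all vertices having degree at most three.

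Replace each edge by a ribbon of width $D_\ell$, whose rows are the translates of its path by $j(1,1,1)$, $0\le j<D_\ell$. These translates of the grid are disjoint, so each cell still holds a bounded number of spins. At a vertex, impose the constraint on the end spins of every row common to the incident ribbons. Equality is imposed by bonds $\kappa$, and parity by a term $\pm\kappa\prod\sigma$.

Three-spin terms are removed exactly. Summing $e^{K\sigma_0(\sigma_1+\sigma_2+\sigma_3\pm1)}$ over a new spin $\sigma_0$ produces $\sigma_1\sigma_2\sigma_3$ with coefficient $\pm\frac18\log(\cosh4K/\cosh^42K)$, which takes every real value. The one- and two-spin terms that it also produces are cancelled by fields and bonds.

The resulting graph has degree at most six, and boundedly many spins and bonds meet each cell. For a large absolute $Q$, its bonds can be drawn as internally disjoint lattice paths. A bond $K$ becomes a path of bonds whose hyperbolic tangents multiply to $\tanh K$. All unused bonds are set to zero. The model now has the form (1), with bounded $J$ and $h$.

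### D. Accuracy of the circuit

For a block, let $\hat Z(x)$ and $\hat\mu^x$ be the products of the children's $Z$ and $\mu$. Let $\omega$ denote the spins on the children's cores.

**Lemma 1.** *Up to a positive constant factor in $Z$,*
$$\sum_\omega\Big|Z(y)\mu^y(\omega)-\!\!\sum_{\Phi(x)=(0,y)}\!\!\hat Z(x)\hat\mu^x(\omega)\Big|\le\sum_ew_e\!\!\sum_{\Phi(x)+\Gamma_e=(0,y)}\!\!\hat Z(x).\tag{5}$$
*The weights $w_e$ and vectors $\Gamma_e$ depend only on the block's bits $\theta$, and*
$$\sum_ew_e^{m_1}\le\exp\big(CL_\ell^3e^{-m_1D_{\ell-1}}\big)-1 .$$
*The same bound holds for the weight of $\omega$ in the cube with free boundary conditions, with $y$ unrestricted in both sums over $x$.*

*Proof.* We use the random-cluster representation [11]. Write the weight of each constraint term as $e^{-2\kappa}+(1-e^{-2\kappa})\mathbf 1\{\text{satisfied}\}$, and call the term open if the second summand is chosen. If all terms can be satisfied together, opening one at most halves the number of solutions. The open terms then dominate independent percolation with parameter $\tanh\kappa$.

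*Vertices.* Consider a vertex and its ribbons, of least width $D$ and greatest length $T$, with each far column contracted to one spin. Superimpose the ribbons. Call a position good if all its terms, at most eight, are open. A good lengthwise crossing forces the far spins to obey the constraint. Without such a crossing there is a $*$-connected bad path across the width, which has probability at most $(T+1)(128e^{-2\kappa})^D\le e^{-2D}$.

Flipping whole ribbons shows that all allowed far values have equal weight. Every forbidden value thus has relative weight at most $e^{-D}$.

*Edges.* Let $Y(\eta,\eta')$ be the partition function of a ribbon with end columns $\eta,\eta'$, and put $F(\eta)=Y(\eta,+)+Y(\eta,-)$. We claim that
$$\Big|Y(\eta,\eta')Y(+,+)-\sum_{s=\pm}Y(\eta,s)Y(s,\eta')\Big|\le e^{-D}F(\eta)F(\eta').\tag{6}$$
Put $\delta=2e^{-2D}$. The crossing argument gives $Y(+,-)\le\delta Y(+,+)$.

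Take two independent ribbons $\sigma,\tilde\sigma$ with arbitrary ends. A *cut* is an interior path across the width on which $\sigma\tilde\sigma$ is constant. Detaching the end columns changes probabilities by a factor at most $e^{8\kappa D}$. After that, any crossing that is open in both copies is a cut. By duality, the probability of no cut is at most $e^{8\kappa D}D(12e^{-2\kappa})^{T-1}\le\delta$.

Let $[\eta,\eta';\xi,\xi']_s$ be the weight of pairs with these ends whose first cut, in a fixed ordering of paths, has $\sigma\tilde\sigma=s$. To the right of that cut, replace $(\sigma,\tilde\sigma)$ by $(s\tilde\sigma,s\sigma)$. This preserves both the weight and the product $\sigma\tilde\sigma$. Combining it with a global flip of $\tilde\sigma$ gives
$$[\eta,\eta';+,+]_s=[\eta,s;s,\eta']_+,\qquad[\eta,s;s,\eta']_-\le Y(\eta,-\eta')Y(+,-).$$
The first relation yields $Y(\eta,\pm\eta')Y(+,+)\le2F(\eta)F(\eta')$. Together they bound the left side of (6) by $7\delta F(\eta)F(\eta')$, proving the claim.

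*The network.* Apply (6) to the internal ribbons and to the children's output ribbons, and expand the product. The main term, with all vertex constraints obeyed, is the ideal circuit.

Every other term is bounded by nonempty fault patterns $e$, with weight $e^{-D_{\ell-1}}$ per fault. A fault specifies either a violation at a vertex or the difference, possibly zero, between the two end bits of an edge. There are at most $CL_\ell^3$ possible faults. Given $x$ and $e$, propagation through the circuit determines all bits, and by linearity the result is $\Phi(x)+\Gamma_e$. This proves (5).

With free boundary conditions the output ribbons are truncated. We end each output line with an equality vertex of degree two. By flip symmetry, this vertex and its truncated ribbon give equal weight to both values of the bit. ∎

## III. From One Scale to the Next

### A. Hierarchical weights

For $G(x_1,\dots,x_k)\ge0$, define
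$$G_k=G,\qquad G_{a-1}=\Big(\sum_{x_a}G_a^{m_a}\Big)^{1/m_a},\qquad\|G\|=G_0 .$$
The kernels $p_a(x_a|x_{<a})=(G_a/G_{a-1})^{m_a}$ define a probability measure $\pi=\prod_ap_a$. With $I_a=-\log_2p_a$,
$$G(x)=\|G\|\prod_a2^{-I_a(x)/m_a}.\tag{7}$$

**Lemma 2.** *(i) The map $G\mapsto G_a^{m_1}$ is monotone and subadditive, and $\sum G\le\|G\|$. Pushing $G$ forward by a map whose $a$-th coordinate depends only on $x_{\le a}$ does not increase $\|G\|$.*

*(ii) Let $\tilde G=G\prod_a\phi_a(x_{\le a})^{1/m_a}$ with $\phi_a\ge0$. Put $V_k=1$ and $V_{a-1}=\sum_{x_a}p_a\phi_aV_a^{m_a/m_{a+1}}$. Then $\|\tilde G\|^{m_1}=V_0\|G\|^{m_1}$, and the kernels of $\tilde G$ are $p_a\phi_aV_a^{m_a/m_{a+1}}/V_{a-1}$. Also, $\|G\mathbf 1_S\|^{m_1}\ge\pi(S)\|G\|^{m_1}$ for every set $S$.*

*(iii) If the functions $\phi_a$ are random and independent, with $\mathbb E\phi_a\le1$, then*
$$\mathbb E\|\tilde G\|^{m_1}\le\Big(\|G\|\;\pi\Big[\prod_a\mathbb E\phi_a\Big]\Big)^{m_1}.$$

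*Proof.* All parts follow by downward induction on $a$.

For (i), use the subadditivity of $v\mapsto v^{m_a/m_{a+1}}$. It shows that $G_a^{m_{a+1}}$ is subadditive, and that after a push-forward it is at most the sum of $G_a^{m_{a+1}}$ over preimage prefixes.

For (ii), the induction gives $\tilde G_a=G_aV_a^{1/m_{a+1}}\prod_{c\le a}\phi_c^{1/m_c}$. The last claim uses $\phi_k=\mathbf 1_S$ and $v^{m_a/m_{a+1}}\ge v$ on $[0,1]$.

For (iii), put $U_k=1$ and $U_{a-1}=\sum p_a(\mathbb E\phi_a)U_a$. Jensen's inequality, used twice, gives $\mathbb EV_{a-1}\le\sum p_a(\mathbb E\phi_a)U_a^{m_a}\le U_{a-1}^{m_a}$. ∎

From now on $p_a,\pi,I_a$ refer to $Z$, and $\hat p_a,\hat\pi,\hat I_a$ refer to $\hat Z$. The latter objects factorize over the children. Since $y_a$ has at most $3s_\ell$ bits,
$$\pi(I_a>3s_\ell+v)\le2^{-v}.\tag{8}$$

For $0\le a\le k$, define a two-replica law $\mathsf P_a$ as follows. Draw $y_{\le a}=y'_{\le a}$ from $\pi$, continue $y$ and $y'$ independently, and then draw spins from $\mu^y\otimes\mu^{y'}$. Its analogue $\hat{\mathsf P}_a$ is the product of the children's laws $\mathsf P_{a'}$. Here $a'$ counts the child's species whose names in the parent are at most $a$.

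### B. Stability under the checks

A block or leaf is *balanced* if $|\mathbb E\pi[I_a]-s_\ell|\le1$ for every species, and the same holds for all its descendants at their own levels.

**Lemma 3.** *Suppose the children of a block are balanced. For each $a$, the laws $\mathbb E\mathsf P_a$ and $\mathbb E\hat{\mathsf P}_a$ can be coupled so that the following holds outside an event of negligible probability. The children's disorder agrees, the spins of both replicas on the children's cores agree, and $I_c-(\hat I_c-r_c)$ is negligible for every $c$ in both replicas.*

*Proof.* Normalize $\|\hat Z\|=1$. Put $\Theta=\prod_a2^{r_a/m_a}$, and multiply the $Z$ of Lemma 1 by $\Theta$.

*Typical valleys.* Call $x_{\le a}$ typical if $\hat I_a-r_a\in[s_\ell/2,3s_\ell/2]$. Under $\mathbb E\hat\pi$, the variable $\hat I_a$ is a sum of independent terms and has mean $r_a+s_\ell+O(B)$. We have $s_\ell/(\sqrt B\,s_{\ell-1})\ge\rho^{0.001}$. By (8) and Bernstein's inequality, atypical prefixes have negligible probability.

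Let $\chi_a^0=2^{r_a}\mathbf 1\{x\text{ passes test }a\}$. Let $\chi_a=\chi^0_a$ if $x_{\le a}$ is typical and no other typical prefix with the same $x_{<a}$ has the same value of $\Phi_a$. Otherwise let $\chi_a=0$.

A prefix has at most $2^{r_a+3s_\ell/2}$ such competitors. Given its own value of $\Phi_a$, a collision therefore has probability at most $2^{-3s_\ell/2}$. Moreover, $\sum_{x_a\text{ typical}}\hat p_a\chi^0_a$ has variance at most $2^{-s_\ell/2}$ over $\Phi_a$. Hence
$$\mathbb E\hat\pi[\chi_a^0-\chi_a]\quad\text{and}\quad\mathbb E\hat\pi\Big|\sum_{x_a}\hat p_a\chi_a-1\Big|\quad\text{are negligible.}\tag{9}$$

*The ideal weights.* Put $Z^*=\hat Z\prod_a\chi_a^{1/m_a}$, with measure $\pi^*$, and define $V_a$ by Lemma 2(ii). For $0<p\le1$ we have $|v^p-1|\le|v-1|$. Also, given the children, $V_a$ is independent of $\chi_1,\dots,\chi_a$. So (9) and downward induction show that $\mathbb E\hat\pi|V_a-1|\le\vartheta$ for a negligible $\vartheta$.

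If $a\ge1$ is the first index with $|V_a-1|>\sqrt\vartheta$, then
$$\pi^*(x_{\le a})\le2\hat\pi(x_{\le a})\,(1+|V_a-1|)\prod_{c\le a}\chi_c .$$
Such prefixes have expected mass at most $4\sqrt\vartheta$. Thus, outside a negligible event, $\|Z^*\|$ is close to 1 and the kernels of $Z^*$ equal $2^{r_a}\hat p_a$ up to negligible relative error.

*The true weights.* On the support of $Z^*$, the output map is injective on prefixes. We may therefore regard $Z^*$ as a function of $y$, with preimage $x(y)$. Let
$$\mathcal E(y)=\sum_\omega\big|Z(y)\mu^y(\omega)-Z^*(y)\hat\mu^{x(y)}(\omega)\big| .$$
It is bounded by the fault terms of (5), plus the contribution of the passing $x$ for which some $\chi_a$ vanishes.

Apply Lemma 2(i) and (iii). Averaging over the shifts $b_a$, the fault terms contribute at most $\sum w_e^{m_1}$ to $\mathbb E\|\mathcal E\|^{m_1}$. For the other terms, use the multipliers $\chi^0_a-\chi_a$ and $\chi^0_c$, $c\ne a$, together with (9). After enlarging $\vartheta$, we get $\mathbb E\|\mathcal E\|^{m_1}\le\vartheta$.

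By Lemma 2(ii), the set where $\mathcal E_a^{m_1}>\sqrt\vartheta\,(Z^*_a)^{m_1}$ has $\pi^*$-mass at most $\vartheta^{-1/2}(\|\mathcal E\|/\|Z^*\|)^{m_1}$. Off these sets, subadditivity makes every $Z_a/Z_a^*-1$ negligible. So there is a set of outputs, whose complement has negligible $\mathbb E\pi$-mass, on which
$$\frac{p_c(y)}{2^{r_c}\hat p_c(x(y))}-1\quad\text{and}\quad\|\mu^y-\hat\mu^{x(y)}\|_{\rm TV}\quad\text{are negligible.}$$

*Two replicas.* Restrict $\mathsf P_a$ to pairs in this set. If $a<k$, also discard pairs with $y_{a+1}=y'_{a+1}$, which have mass at most $2^{1-s_\ell/2}$. Pull the result back to $(x,x')$. Up to negligible relative error, its density with respect to $\hat{\mathsf P}_a$ is at most
$$\prod_{c\le a}\chi_c^0(x)\prod_{c>a}\chi^0_c(x)\chi^0_c(x').\tag{10}$$
By pairwise independence, (10) has average 1 over $\Phi$. After averaging, a measure of mass nearly 1 is thus dominated by nearly $\mathbb E\hat{\mathsf P}_a$. Their total variation distance is negligible, which gives the coupling. ∎

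## IV. Density of States

The Gibbs measure of a free cube is dominated by the few best valleys that pass its tests. We first show that the spectrum has no large gap at their energy.

Throughout this section, $n$ and $K_1,\dots,K_{n-1}$ are fixed and $\ell\to\infty$ within stage $n$. Limits are uniform over balanced designs. Vectors carry the supremum norm, and $w=B^{2/3}$.

**Lemma 4.** *Let $S=\{x:w\le\hat I_a-r_a\le3w\text{ for all }a\}$. Then $\hat\pi(S)\ge2^{-w/2}$ with probability tending to one.*

*Proof.* For a block or leaf, let $\varphi(\xi)=\mathbb E|\pi[e^{i\xi\cdot I}]|^2$. This is the characteristic function of $I-I'$ under $\mathbb E\mathsf P_0$. Say that it has *spread* $\gamma\ge2$ if $\varphi\le1/2$ for $1/\gamma\le|\xi|\le1$. The inequality $1-\varphi(2\xi)\le4(1-\varphi(\xi))$ then gives
$$\varphi(\xi)\le1-\tfrac18\min(1,\gamma^2|\xi|^2)\qquad(|\xi|\le1).\tag{11}$$

By (4), a leaf with exponent $m$ has $\varphi\le(1-c(\varepsilon)m^2\xi^2)^N$, so it has spread 2. By Lemma 3, the $\varphi$ of a block is the product of those of its children, up to negligible error. If the children have spread $\gamma$, then (11) gives the block spread $\gamma\sqrt{\min_aB_a}/3$.

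Within a stage $B_a=B$, and $3^\ell=L^{o(1)}$. The children of our block therefore have spread $L^{3/2-o(1)}$. With $s=s_{\ell-1}$, this exceeds $sB^{-0.04}$.

Split the children into $\sqrt B$ groups of $\sqrt B$ each. Fix the disorder. For one group, let $X$ be the sum of its vectors $I$, centered under $\hat\pi$, and let $\varphi_X$ be its characteristic function. Put $\xi_0=B^{-0.2}/s$.

For $\xi_0\le|\xi|\le1$, (11) gives $\mathbb E|\varphi_X|^2\le\exp(-B^{0.02}/8)$. With probability tending to one, the integral of $|\varphi_X|$ over this region is therefore below $\exp(-B^{0.01})$ for every group.

For $|\xi|\le\xi_0$, we use that each summand has third moment $O(s^3)$, by (8). This gives $\arg\varphi_X=O(\sqrt B s^3\xi_0^3)=o(1)$. It also gives $|\varphi_X|\ge1/2$ for $|\xi|\le c/(sB^{1/4})$. Finally, $\xi\cdot z=o(1)$ whenever $|\xi|\le\xi_0$ and $|z|\le3s_\ell/\sqrt B$.

Let $\mathcal K$ be a Schwartz function whose Fourier transform is even, nonnegative, supported in $[-1,1]^k$, and equal to 1 near the origin. Fourier inversion and the preceding estimates give $\hat\pi[\mathcal K(X-z)]\ge L^{-C}$ for all such $z$. Since $\mathcal K$ decays faster than any power,
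$$\hat\pi\big(|X-z|\le w/\sqrt B\big)\ge L^{-C'}.$$

By Chebyshev's inequality, $|\hat\pi[\hat I_a]-r_a|\le2s_\ell$ with probability tending to one. We may then take $z_a=(r_a+2w-\hat\pi[\hat I_a])/\sqrt B$ in every group. Independence of the groups gives $\hat\pi(S)\ge L^{-C'\sqrt B}\ge2^{-w/2}$. ∎

We can now show that two Gibbs replicas look like a sample from one of the laws $\hat{\mathsf P}_a$.

**Proposition 5.** *Consider a fixed number of uniformly bounded functions $f$ of a child's disorder and two configurations of its core. Let $\bar f$ be the average of $f$ over the children. In a balanced block with free boundary conditions,*
$$\mathbb E\Big\langle\min_{0\le a\le k}\max_f\big|\bar f-\mathbb E\mathsf P^{\rm child}_a[f]\big|\Big\rangle\to0,$$
*uniformly in the choice of the functions.*

*Proof.* Normalize $\|\hat Z\|=1$ and condition on the children. The sum $\sum_{x\in S}\hat\pi(x)\prod_a\chi^0_a$ has mean $\hat\pi(S)$. Pairs that agree in exactly their first $a\ge1$ coordinates contribute at most
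$$\sum_{x\in S}\hat\pi(x)\hat\pi(x_{\le a})2^{r_1+\dots+r_a}\le2^{-w}\hat\pi(S)$$
to its variance. By Lemma 4 and Chebyshev's inequality, some $x\in S$ passes all tests with probability tending to one. Then (7) gives
$$\Theta\sum_{x\text{ passes}}\hat Z(x)\ge2^{-3kw/m_1}.\tag{12}$$

By Lemmas 1 and 2 and Markov's inequality, $\Theta$ times the total fault term is at most $e^{-D_{\ell-1}/2}$ with probability tending to one. Since $D_{\ell-1}\gg w$, we may replace the Gibbs law of $\omega$ by the normalized measure $\sum_{x\text{ passes}}\hat Z(x)\hat\mu^x$.

Fix $\delta>0$ and $a$. Call a pair *bad* if some $\bar f$ differs from $\mathbb E\mathsf P_a^{\rm child}[f]$ by more than $\delta$. Hoeffding's inequality gives $\mathbb E\hat{\mathsf P}_a(\text{bad})\le Ce^{-cB}$.

On pairs with $x_{\le a}=x'_{\le a}$, consider $G=\hat Z(x)\hat Z(x')\hat\mu^x(\omega)\hat\mu^{x'}(\omega')$. Assign exponents to its coordinates as follows:

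- $m_c/2$ to $x_c$, for $c\le a$;
- $m_c$ to $(x_c,x'_c)$, for $c>a$;
- $1$ to $(\omega,\omega')$.

Then $\|G\|=1$, and the associated measure is $\hat{\mathsf P}_a$.

Let $\Sigma$ be the total weight of the bad passing pairs that agree in exactly the first $a$ coordinates. Apply Lemma 2(i) and (iii) with the multipliers in (10), restricted to $x_{\le c}\ne x'_{\le c}$ for $c>a$, and with a last multiplier $\mathbf 1_{\rm bad}$. With $p$ the smallest exponent,
$$\mathbb E_\Phi(\Theta^2\Sigma)^p\le\hat{\mathsf P}_a(\text{bad})^p .$$
So $\Theta^2\Sigma\le e^{-cB/2}$ with probability tending to one. Since $w\ll B$, comparison with the square of (12) shows that these pairs have vanishing Gibbs probability. Summing over $a$ completes the proof. ∎

## V. The Overlap Distribution

### A. Tuning the parameters

For a block or leaf $\Lambda$, put $R=|\Lambda|^{-1}\sum_{i\in\rm core}\sigma_i\sigma'_i$ and $q_a=\mathbb E\mathsf P_a[R]$. A balanced design is *tuned* if it and all its descendants satisfy, at their own levels,
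$$|q_a-\bar q(a/k)|\le L_\ell^{-0.04}\qquad(0\le a\le k).\tag{13}$$

**Lemma 6.** *Tuned designs exist at every level.*

*Proof.* We use the Poincaré–Miranda theorem. It states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each coordinate has opposite signs on the corresponding two faces. Set $m_a=m(a/(k+1))$ in the top block.

*Entropy.* By (4), a leaf of level $j$ and exponent $m$ has $\mathbb E\pi[I]=N\mathsf h(\tau)$, where
$$\tfrac23\le\mathsf h\le1,\qquad\mathsf h(1-2\varepsilon)-\mathsf h(1-\varepsilon)\ge c(\varepsilon)m^2 .$$
Choose $N_a$ so that $d_a=N_a\mathsf h(\tau_a)-s_j$ is at least $1$ at $\tau_a=1-2\varepsilon$ and at most $-1$ at $\tau_a=1-\varepsilon$.

Follow species $a$ upward from its leaves. At level $\ell$, let $S_\ell$ be its value of $\mathbb E\pi[I]$ and let $n_\ell$ be the number of its leaves in one block. Define $e_\ell$ by
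$$S_\ell-s_\ell=(n_\ell/n_{\ell-1})(S_{\ell-1}-s_{\ell-1})+e_\ell .$$
If the children are balanced, Lemma 3 and (8) give $|e_\ell|\le1$.

Let $\bar e_\ell$ be $e_\ell$ clipped to $[-1,1]$. It is continuous in $(\tau_1,\dots,\tau_k)$. Since $\sum_{\ell>j}1/n_\ell<1$, the equations
$$d_a+\sum_{\ell>j}\bar e_\ell/n_\ell=0,$$
one for each species, have a common solution. Induction on the level, for all species together, now shows that $\bar e_\ell=e_\ell$ and
$$S_\ell-s_\ell=-\sum_{i>\ell}\bar e_i\,n_\ell/n_i\in[-1,1].$$
The design is balanced, whatever the values of $t_a,t_a'$.

*Overlaps.* The children's cores miss a fraction $O(L^{-0.1})$ of a block. By Lemma 3,
$$\big|q_a-\operatorname{Av}_{\rm children}q_{a'}^{\rm child}\big|\le L_\ell^{-0.05}.\tag{14}$$

Attach two numbers to each species. The first is $\Delta_a=k(q_a-q_{a-1})$. The second, $v_a$, equals $q_0$ in a leaf and is increased by $q_0-\operatorname{Av}q_0^{\rm child}$ in passing to a parent. A species occurs in a fraction $k_{\rm child}/k$ of the children, so the average of the $v_a$ over species is $q_0$.

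By (14), the pair $(\Delta_a,v_a)$ changes at level $\ell$ by at most $3kL_\ell^{-0.05}$ in total. The changes above level $\ell$ sum to at most $L_\ell^{-0.04}$.

In a leaf, a data spin has conditional mean
$$\frac{\tanh\varepsilon g_i+\tau y^{(i)}}{1+\tau y^{(i)}\tanh\varepsilon g_i}.$$
Its mean overlap is therefore $O(\varepsilon)$ under $\mathbb E\mathsf P_0$ and $1-O(\varepsilon)$ under $\mathbb E\mathsf P_1$. Counting the prisms and the isolated spins gives
$$(\Delta_a,v_a)=(f_1t_a,f_0t'_a)+O(\varepsilon)$$
in the leaf, and hence also in the top block.

For small $\varepsilon$, Poincaré–Miranda gives values of $t_a,t'_a$ with $(\Delta_a,v_a)=(q_+-q_-,\,q_-)$ for every species of the top block. The bound on the changes now gives (13) at all levels. ∎

### B. Observables that detect the branching level

Let $R^c$ and $W^c$ be the averages of $\sigma_i\sigma'_i$ and $g_i\sigma_i$ over the data spins of species $c$. In a tuned block, put $q^c_a=\mathbb E\mathsf P_a[R^c]$ and $M_{ca}=q_a^c-q^c_{a-1}$.

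For a data spin $i$, let $\bar\sigma_a$ be its conditional mean given $y_{\le a}$. This is a martingale under $\pi$, and $\mathsf P_a[\sigma_i\sigma_i']=\pi[\bar\sigma_a^2]$. So $M$ has nonnegative entries and row sums at most 1. The leaf computation and Lemma 3 give $M_{cc}\ge3/4$. By diagonal dominance,
$$\|M^{-1}\|_{\infty\to\infty}\le2.\tag{15}$$

Write $\partial=\varepsilon^{-1}\partial/\partial g_i$. Then $\partial\log Z_a=\bar\sigma_a$, $\partial\bar\sigma_k=1-\bar\sigma_k^2$, and
$$\partial\bar\sigma_{a-1}=p_a[\partial\bar\sigma_a]+m_a\big(p_a[\bar\sigma_a^2]-\bar\sigma_{a-1}^2\big).$$
Gaussian integration by parts gives
$$\mathbb E\mathsf P_a[W^c]=\varepsilon\Big(1-\sum_{j=0}^k(m_{j+1}-m_j)\,q_j^c\Big)\qquad\text{for every }a.\tag{16}$$

For the windows, take a tuned block $\Lambda$ of stage $n$ and an earlier stage $j<n$. Define
$$f_{j,a}=\sum_{\Lambda'}\frac{|\Lambda'|}{|\Lambda|}\,\big|R(\Lambda')-\bar q(a/k)\big|,$$
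where $\Lambda'$ runs over the sub-blocks of level $K_j$.

Iterate Lemma 3 from $\Lambda$ down to $\Lambda'$. The errors are summable. At each change of stage, the branching index and the number of species are both halved, up to rounding. Their ratio thus changes by $O(2^{-j})$ in total. One more application of Lemma 3 makes $R(\Lambda')$ nearly an average of independent bounded terms, so it concentrates. By (13),
$$\mathbb E\mathsf P_a[f_{j,a}]\le\eta_j,\tag{17}$$
where $\eta_j\to0$ does not depend on $\Lambda$ or $a$.

We can now fix $K_n$. Apply Proposition 5 to the functions $R$, $R^c$, $W^c$ and $f_{j,a}$ of a child. The function $W^c$ is handled by truncation, since it is bounded by an average of the $|g_i|$. Let $\hat a$ be the minimizing index and $\mathrm{err}_n$ the minimum. Choose $K_n$ so large that
$$\mathbb E\langle\mathrm{err}_n\rangle\le8^{-n}\tag{18}$$
for every balanced design of level $K_n$, and so that the requirements of Sec. II A hold for stage $n+1$. The choice is not circular, because balance at a given level does not refer to later stages.

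### C. The translation-invariant law

Take a tuned block of level $K_n$ and place the origin at a uniformly chosen site. For each $\ell$, record whether the origin lies in a block of level $\ell$. If it does, record that block's design and position. At each level these data lie in a compact set, because being tuned is a closed condition. Take a subsequential limit in law as $n\to\infty$, and sample the maps $\Phi$ independently.

The fraction of sites outside blocks of level $\ell$ is at most
$$\sum_{i>\ell}L_i^{-0.05}+\sum_{j:K_j\ge\ell}2^{-j},\tag{19}$$
which tends to zero. Within such a block, the origin is uniformly placed. So in the limit the origin almost surely lies in tuned blocks of all large levels, and these exhaust $\mathbb Z^3$.

A fixed translation changes the approximating laws by $o(1)$, so the limit is translation invariant. Leaves of level 0 fill a fraction of every block that is bounded below, so $\mathcal A$ has positive density.

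Let $\Lambda_n$ be the block of level $K_n$ at the origin, for large $n$. By (18), almost surely
$$k\,\mathbb E_g\langle\mathrm{err}_n\rangle_{\Lambda_n}\to0.\tag{20}$$
These almost sure properties hold in almost every ergodic component. We select one such component, and fix a realization for which they hold.

### D. Proof of the Theorem

Let $F$ be a continuous function of the overlaps of $\nu$ replicas. Integration by parts in the Gibbs measure gives
$$\mathbb E_g\langle FW^c(\sigma^1)\rangle=\varepsilon\,\mathbb E_g\Big\langle F\Big(1+\sum_{\alpha=2}^\nu R^c_{1\alpha}-\nu R^c_{1,\nu+1}\Big)\Big\rangle .$$
By (20), we may replace $W^c$ by the constant (16), computed in a child. This yields
$$\nu\,\mathbb E_g\langle FR^c_{1,\nu+1}\rangle=\mathbb E_g\langle F\rangle\sum_{a=0}^k(m_{a+1}-m_a)q^c_a+\sum_{\alpha=2}^\nu\mathbb E_g\langle FR^c_{1\alpha}\rangle+o(1/k),\tag{21}$$
uniformly in $c$.

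Let $\psi$ be continuous. By (15), there are coefficients $\gamma_0,\dots,\gamma_k$ with
$$\psi(\bar q(a/k))=\gamma_0+\sum_{c=1}^k\gamma_cq_a^c\quad(0\le a\le k),\qquad\sum_{c\ge1}|\gamma_c|\le4k\|\psi\|_\infty .$$
By (13) and (20), $R_{12}(\Lambda_n)-\bar q(\hat a/k)\to0$ in mean. Using (20) again,
$$\mathbb E_g\Big\langle\Big|\psi(R_{12}(\Lambda_n))-\gamma_0-\sum_c\gamma_cR^c_{12}\Big|\Big\rangle\to0 .$$

Take the corresponding linear combination of (21). It gives (2) up to $o(1)$, with $\zeta$ replaced by
$$\zeta_n=\sum_{a=0}^k(m_{a+1}-m_a)\,\delta_{\bar q(a/k)} .$$
The distribution function of $\zeta_n$ at $\bar q(a/k)$ equals $m_{a+1}$. By (3), $\zeta_n\to\zeta$ weakly. Every subsequential limit of the overlap array therefore satisfies (2), and so equals $\mathrm{RPC}(\zeta)$. This proves (a).

For (b), combine (17), (20) and $R_{12}(\Lambda_n)-\bar q(\hat a/k)\to0$. The volume-weighted sum of $\mathbb E_g\langle|R_{12}(\Lambda')-R_{12}(\Lambda_n)|\rangle$ over blocks $\Lambda'$ of level $K_j$ then has an upper limit that vanishes as $j\to\infty$.

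A window of side $N$ is covered by the blocks $\Lambda'$ inside it, except for a boundary fraction $O(L_{K_j}/N)$ and the sites counted in (19). Average over windows, and let $n$, then $N$, then $j$ tend to infinity. This proves (b). ∎

## VI. Conclusion and Discussion

The freedom to prescribe $P(q)$ survives locality. Two-body nearest-neighbor interactions, bounded couplings and statistical homogeneity in three dimensions exclude no Parisi measure supported in $(0,1)$. Any argument against a continuous hierarchy in finite dimensions must use more than these properties.

The theorem has definite limits. The couplings are hierarchically correlated, so it does not decide the Edwards–Anderson model. They are tuned at one temperature, and we make no claim about others. The cubes are aligned with the hierarchy, and the Gaussian field acts on a sparse set of positive density. Whether the same freedom holds for i.i.d. couplings is not settled here.

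### Relation to Other Models

• *The Eggbox Ising model* [2] supplies the goal of designing overlaps and the picture of a hierarchical codebook. Here local checks define the codebook, and local fields determine the depths of its valleys.

• *Random energy models and codes.* The top level of a block behaves like Derrida's generalized random energy model, and the link between codes and such models goes back to Sourlas [12]. A random energy model with contributions on all scales, without short-range interactions, appears in Ref. [13]. Bolthausen and Kistler [14] studied how ultrametricity depends on the linking of subsystems. Placke et al. [15] obtain spin-glass order from parity checks on expander graphs.

• *Mean-field models.* Full and finite-step symmetry breaking are established for mean-field Ising models in Ref. [16]. The norms of Sec. III are the recursive averages of the Parisi formula. The halved exponents in Proposition 5 follow the Guerra–Talagrand bound for coupled replicas [17].

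• *Spatial spin glasses.* Ref. [3] finds a continuous hierarchy as the number of spin components tends to infinity, and Ref. [18] obtains cascades for the Edwards–Anderson model in a limit of large dimension. Ref. [19] proves overlap fluctuations for long-range chains, without determining $P(q)$ or ultrametricity. In our theorem, the dimension, the range and the spin space are all fixed. Earlier examples with many states include aperiodic sequences with ultrametric overlaps, and the scenario of White and Fisher [20].

• *Random-field models.* Chatterjee [21] excludes replica symmetry breaking in the ferromagnetic random-field Ising model. Ref. [22] states a corresponding result for i.i.d. couplings with a Gaussian field at every site. Our model satisfies neither set of hypotheses.

• *Spin models that compute.* The layout is in the spirit of Kolmogorov and Barzdin, and the reduction to pair interactions in that of De las Cuevas and Cubitt [23]. The exchange of two copies across a cut adapts a standard disagreement-percolation device [24].
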